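# Regular Outliers Suffice: Provable Robust Recovery of Subspaces of Unknown Codimension from Arbitrary Inliers

Claude

*Autonomous unpublished manuscript*

## Abstract

Robust subspace recovery (RSR) asks for the subspace of $\mathbb R^D$ that contains $N$ inliers hidden among $M$ outliers. For subspaces of high relative dimension, known efficient methods for exact recovery either require well-distributed inliers or tolerate only a vanishing fraction of outliers, about $1/D$ for a hyperplane. We show that regularity of the outliers alone is enough. Suppose the outliers come from an unknown log-concave distribution and an adversary then chooses the subspace and the inliers. For every fixed $\eta>0$, a polynomial-time algorithm returns a subspace of the true one that contains all but $\eta M+\mathrm{poly}(D)$ inliers. Given enough inliers in general position, it recovers the subspace and its unknown codimension exactly, at any constant inlier fraction. For Gaussian outliers of unknown covariance and an arbitrary inlier distribution, a second algorithm tolerates $M=N^2/\mathrm{poly}(D,\log N)$ outliers. Thus the quadratic outlier tolerance known from Dual Principal Component Pursuit needs neither isotropic outliers nor well-distributed inliers. A statistical query lower bound separates the two outlier models.

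## 1 Introduction

In robust subspace recovery we observe $n=N+M$ unlabeled points in $\mathbb R^D$. The $N$ inliers lie in a proper subspace $\mathcal S$ of dimension $d$ and codimension $c=D-d$, and the task is to find $\mathcal S$ (Lerman & Maunu, 2018). We are mainly interested in the case where $d/D\approx1$ and $c$ is unknown.

**The Dual Principal Component Pursuit approach.** DPCP (Tsakiris & Vidal, 2018) looks for one normal vector of $\mathcal S$ by solving

$$\min_{b}\ \sum_{i=1}^n|\langle x_i,b\rangle|\quad\text{s.t.}\quad\|b\|=1.\tag{1}$$

When inliers and outliers are uniform on their respective spheres, (1) tolerates on the order of $N^2$ outliers, up to dimensional factors (Zhu et al., 2018).

**DPCP for unknown $c$.** Giampouras, Haeffele & Vidal (2022) proposed running a projected subgradient method on (1) from many random starting points and taking the span of the results. Their analysis contains a suggestive asymmetry. Projecting the iteration onto $\mathcal S_\perp$ cancels the inlier term, so the direction of the normal component is moved only by the outliers. Their guarantee nevertheless restricts both groups. The inliers must be well spread in $\mathcal S$, and the outliers must be nearly isotropic.

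**Recovery from arbitrary inliers.** The inliers are the structured part of a dataset, and they may be clustered, sparse, heavy-tailed or badly conditioned. If we assume only general position, efficient recovery is known when $N/n>d/D$, and going further is Small Set Expansion hard in the worst case (Hardt & Moitra, 2013). For a hyperplane this allows fewer than $N/(D-1)$ outliers. We ask whether this barrier disappears when the outliers are random, with a distribution that is neither known nor isotropic.

**Contributions.** We show that it does. As in Giampouras et al. (2022), our optimization problems describe a single normal vector, so $c$ is never an input.

1. For outliers from any unknown log-concave distribution, we recover $\mathcal S$ in polynomial time at any constant inlier fraction (Theorem 6). The inliers may be chosen after the outliers are seen. They need only span $\mathcal S$ after any $\eta M+\mathrm{poly}(D)$ of them are deleted. No permeance statistic, moment bound or condition number appears. The mechanism is a semidefinite program that approximately *counts* the outliers in an intersection of slabs, which lets us propose and verify a sequence of cuts.
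2. For Gaussian outliers of unknown covariance and inliers from an arbitrary distribution, $N\ge\sqrt n\,\mathrm{poly}(D,\log n)$ inliers suffice in fixed polynomial time (Theorem 9). We replace the loss in (1) by one that is insensitive, to first order, to errors in the outlier covariance.
3. In the statistical query model, the second guarantee cannot be extended to all log-concave outliers (Theorem 10).

## 2 Related work

**Recovery under general position.** The threshold $d/D$ is attained by the algorithms of Hardt & Moitra (2013) and by Tyler's M-estimator (Zhang, 2016; Lerman & Zhang, 2026). For smoothed data, Bhaskara et al. (2019) reach an inlier fraction of about $(d/D)^\ell$ in time $D^{O(\ell)}$. For fixed $\ell$ this fraction still tends to one when $c=o(D)$. Gao et al. (2025) give approximate guarantees in the worst case.

**Least absolute deviations.** Analyses of (1) and its Grassmannian versions compare a lower bound on the spread of the inliers with an upper bound on the alignment of the outliers (Zhu et al., 2018; Maunu et al., 2019; Ding et al., 2021; Lerman et al., 2025). These conditions can fail for inliers in general position.

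**List decoding.** Raghavendra & Yau (2020), Bakshi & Kothari (2021) and Ivkov & Kothari (2022) study the model opposite to ours. Their outliers are arbitrary, and their inliers are Gaussian or have suitable sum-of-squares certificates. The table compares guarantees for a hyperplane, given polynomially many points.

| Method | Inliers | Outliers | Tolerated $M$ |
|---|---|---|---|
| Hardt–Moitra, Tyler | general position | general position | $N/(D-1)$ |
| Bhaskara et al. | smoothed | smoothed | $o(N)$ |
| DPCP | uniform | uniform | $N^2/\mathrm{poly}(D)$ |
| List decoding | Gaussian or certifiable | arbitrary | any constant times $N$ |
| **Theorem 6** | general position | unknown log-concave | any constant times $N$ |
| **Theorem 9** | any nondegenerate law | unknown centered Gaussian | $N^2/\mathrm{poly}(D,\log N)$ |

**Techniques.** Indicator relaxations analyzed through certificates of anti-concentration come from Karmalkar et al. (2019) and Raghavendra & Yau (2020); see also Bakshi et al. (2024). We derive the certificate we need from Storozhenko (2026), whose result builds on Letwin (2026). We also borrow Storozhenko's use of Eldan's (2013) localization inside sum-of-squares inequalities. Reweighting a relaxation follows Barak et al. (2014), filtering follows Diakonikolas et al. (2016), and restricting log-concave data to slabs is familiar from halfspace learning (Awasthi et al., 2017).

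## 3 Dual Principal Component Pursuit and a semidefinite counterpart

Throughout, $D\ge2$. For a probability measure $\mu$, let $\Sigma_\mu=\mathbb E_\mu xx^\top$ and $Q_\mu(b)=b^\top\Sigma_\mu b$. We call $\mu$ log-concave if it has a log-concave density on the affine hull of its support.

**Assumption 1.** *The outliers are i.i.d. with law $\nu$, where $\Lambda^{-1}\mu\le\nu\le\Lambda\mu$ for some log-concave $\mu$ with $\Sigma_\mu\succ0$. Only the constant $\Lambda\ge1$ is known.*

For polynomials in $b$, write $f\preceq g$ if $g-f$ is a sum of squares. This order is preserved by expectations in bounded degree and by multiplication by sums of squares. For a linear functional $L$ on forms of degree $2k$, write $L\succeq0$ if $L$ is nonnegative on squares.

Problem (1) is a surrogate for minimizing the number of points off a hyperplane. We relax that count directly. Fix an even $k$. Given $Y\subseteq\{1,\dots,n\}$ and an integer $m\ge0$, we seek functionals $L$ and $(W_i)_{i\in Y}$ on forms of degree $2k$ such that

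$$L[\|b\|^{2k}]=1,\qquad 0\preceq W_i\preceq L,\qquad W_i[\langle x_i,b\rangle f]=0\ \text{ for all forms $f$ of degree }2k-1,\tag{2}$$

$$\sum_{i\in Y}(L-W_i)\preceq mL.\tag{3}$$

This is a semidefinite program of size $nD^{O(k)}$. Let $m(Y)$ be the least feasible $m$, and let $M(Y)$ be the number of outliers in $Y$. Take $L$ to be evaluation at a unit vector of $\mathcal S_\perp$, with $W_i=L$ for inliers and $W_i=0$ for outliers. This shows that

$$m(Y)\le M(Y).\tag{4}$$

We work in real arithmetic. As is customary, semidefinite programs and eigenvalue problems of polynomial size are treated as solved exactly in polynomial time. We do not analyze bit complexity.

**Theorem 1** (Storozhenko, 2026, Corollary 1.5; Carbery & Wright, 2001). *There is an absolute constant $C_0\ge1$ such that every log-concave $\mu$ with $\Sigma_\mu\succ0$ satisfies, for all integers $j\ge1$, all $t>0$ and all $v\ne0$,*

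$$\mathbb E_\mu\langle x,b\rangle^{2j}\preceq(C_0j)^{2j}Q_\mu(b)^j,\qquad \mu\big(\langle x,v\rangle^2\le t^2Q_\mu(v)\big)\le C_0t .$$

Storozhenko states the first bound for centered moments. The version above follows from $(s+t)^{2j}\preceq2^{2j-1}(s^{2j}+t^{2j})$. The second bound implies that, almost surely, any $D$ outliers are linearly independent.

## 4 Recovery of subspaces of unknown codimension from arbitrary inliers

We first study (2) for a continuous outlier distribution. We then pass to a finite sample and derive the algorithm.

### 4.1 The continuous version

Let $\mathcal P_k$ be the set of even polynomials $p$ with $p(0)=1$, degree at most $k$, and coefficients at most $k$ in absolute value. For $p\in\mathcal P_k$, define the degree-$k$ form $P_x(b)=\|b\|^kp(\langle x,b\rangle/\|b\|)$. Since $\langle x,b\rangle$ divides $P_x^2-\|b\|^{2k}$, every solution of (2) satisfies

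$$W_i[\|b\|^{2k}]=W_i[P_{x_i}^2]\le L[P_{x_i}^2].\tag{5}$$

The following auxiliary lemma therefore says that the relaxation can label only a small part of a log-concave distribution as inliers.

**Lemma 2.** *For every $\varepsilon>0$ and $A\ge1$ there is an even $k\ge2$, independent of the dimension, with the following property. If $\mu$ is log-concave with $A^{-1}I\preceq\Sigma_\mu\preceq AI$, and $L\succeq0$ has $L[\|b\|^{2k}]=1$, then some $p\in\mathcal P_k$ satisfies $\mathbb E_\mu L[P_x^2]\le\varepsilon$.*

### 4.2 The discrete version

Lemma 2 leaves two difficulties. We cannot whiten the outliers, since arbitrary inliers may dominate all empirical moments. Moreover, a small constant fraction of mislabeled outliers is still far above the fraction $1/D$ that linear algebra can remove. We handle the first by reweighting the relaxation with data points. We handle the second by cutting repeatedly with *slabs* $\{x:\langle x,b\rangle^2\le\tau\}$, which preserve log-concavity.

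Given constants $C_1,\gamma,\delta,k$, call a nonempty set $G$ of outliers *regular* if $q(b)=|G|^{-1}\sum_{i\in G}\langle x_i,b\rangle^2$ is positive definite and:

- **(R1)** $\sum_{i\in G}\langle x_i,b\rangle^4\le C_1|G|\,q(b)^2$ for all $b$.
- **(R2)** For all $b\neq0$, at most $|G|/8$ indices $i\in G$ have $\langle x_i,b\rangle^2\le\gamma q(b)$.
- **(R3)** Every solution of (2) indexed by $G$ satisfies $\sum_{i\in G}W_i[q^k]\le\delta|G|\,L[q^k]$.

Fix $\eta\in(0,1)$, and put $\rho=\eta/(10D)$ and $J=\lceil\log_4(1/\rho)\rceil$.

**Lemma 3.** *There are $C_1\ge1$ and $\gamma>0$, depending only on $\Lambda$, such that for every $\delta>0$ there are an even $k$ and a constant $C_2\ge2$, depending only on $\delta,\eta,\Lambda$, for which the following holds. Suppose Assumption 1 holds and $M\ge M_0:=D^{C_2}$. With probability at least $1-D^{-10}$, whenever an intersection of at most $J$ slabs contains at least $\rho M/2$ outliers, these outliers form a regular set.*

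From now on we fix $\delta$ so that

$$\delta\le\frac1{8C_1},\qquad \delta+\frac{4\sqrt{C_1\delta}}{\gamma}\le\frac{\eta}{12},\tag{6}$$

and take $k$ and $M_0$ from Lemma 3. Given a solution of (2)–(3) with $m=m(Y)$ and a tuple $(j_1,\dots,j_k)\in Y^k$, set

$$R(b)=\prod_{l=1}^k\langle x_{j_l},b\rangle^2,\qquad w_i=\frac{W_i[R]}{L[R]}\in[0,1]\quad\text{if }L[R]>0.\tag{7}$$

**Lemma 4.** *Suppose the set $G$ of outliers in $Y$ is regular. Then*

$$(1-\delta)|G|\le m(Y)\le|G|,$$

*and some tuple with $L[R]>0$ gives weights satisfying*

$$\sum_{i\in G}w_i\le\delta|G|,\qquad\sum_{i\in Y\setminus G}(1-w_i)\le\delta|G|.\tag{8}$$

All errors here are proportional to the number of *remaining outliers*, however many inliers there are. This is what will make the losses summable.

To turn the weights into a slab, we use the following procedure.

> **Filter$(w)$.** Set $F=\sum_{i\in Y}w_ix_ix_i^\top$ and $u_i=1-w_i$. Repeat the following $|Y|$ times.
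>
> 1. Form $H=\sum_{i\in Y}u_ix_ix_i^\top$, and stop if it is singular.
> 2. Record a minimizer $b\neq0$ of $b^\top Fb/b^\top Hb$.
> 3. Multiply every positive $u_i$ by $1-\langle x_i,b\rangle^2/\max_{j:u_j>0}\langle x_j,b\rangle^2$.

**Lemma 5.** *Suppose $G$ is regular and (8) holds. For some recorded $b$, the slab $\{x:\langle x,b\rangle^2\le\gamma q(b)\}$ contains at most $|G|/8$ outliers of $Y$ and all but $\eta|G|/12$ inliers of $Y$.*

We do not know which tuple, direction and width are the right ones. Following all choices through $J$ rounds would take superpolynomial time. However, Lemma 4 lets us *test* a proposed cut, because $m(Y)$ estimates the number of outliers and $|Y|-m(Y)$ estimates the number of inliers. Below, to *peel* $Y$ means to delete a maximal linearly independent subset of its points.

> **Algorithm 1.**
>
> 1. Set $Y=\{1,\dots,n\}$ and $\theta=\max\{M_0,\rho\,m(Y)\}$.
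> 2. While $m(Y)>\theta$:
>    - Solve (2)–(3) with $m=m(Y)$. Run Filter on the weights (7) of every tuple with $L[R]>0$.
>    - For each recorded $b$ and each $\tau\in\{0\}\cup\{\langle x_j,b\rangle^2:j\in Y\}$, form $Y'=\{i\in Y:\langle x_i,b\rangle^2\le\tau\}$.
>    - Replace $Y$ by any $Y'$ satisfying (9), or return $\{0\}$ if there is none:
> $$m(Y')\le\tfrac14m(Y),\qquad |Y'|-m(Y')\ge|Y|-m(Y)-\tfrac\eta3m(Y).\tag{9}$$
> 3. Peel $Y$ a total of $\lfloor2\theta\rfloor+1$ times. If the remaining points span $\mathbb R^D$, return $\{0\}$. Otherwise peel $D$ more times and return the span $\hat{\mathcal S}$ of what remains.

**Theorem 6.** *For all $\eta\in(0,1)$ and $\Lambda\ge1$ there is $C=C(\eta,\Lambda)$ such that Algorithm 1 runs in time $(nD)^C$. Under Assumption 1, the following statements hold simultaneously for every proper subspace $\mathcal S$ and every finite multiset of inliers in $\mathcal S$.*

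1. *Almost surely, $\hat{\mathcal S}\subseteq\mathcal S$.*
2. *With probability at least $1-D^{-10}$, $\hat{\mathcal S}$ contains all but at most $\eta M+D^C$ inliers.*

*On these events $\hat{\mathcal S}=\mathcal S$ whenever the inliers still span $\mathcal S$ after any deletion of at most $\eta M+D^C$ of them. For inliers in general position in $\mathcal S$, it suffices that $N\ge\eta M+D^C+d$.*

**Remark.** Outliers that are uniform on the sphere, as in the DPCP literature, become Gaussian when every data point is multiplied by an independent $\chi_D$ radius. Affine subspaces are covered, when $\mu$ has a density on $\mathbb R^D$, by appending a coordinate equal to one.

## 5 Vanishing inlier fractions

### 5.1 Gaussian outliers of unknown covariance

Suppose now that the points are i.i.d. from

$$\alpha P+(1-\alpha)\mathcal N(0,\Sigma),\tag{10}$$

where $P$ is any probability measure on a proper subspace $\mathcal S$. The parameters $\alpha$, $P$ and $\Sigma\succ0$ are unknown.

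Robust estimation determines $\Sigma$ up to an error of order $\alpha\log(1/\alpha)$. After whitening, this error can change the outlier term of (1) by more than the inliers contribute. We therefore choose a loss on which the error has no first-order effect.

**Lemma 7.** *There are $a\in(0,1/2)$ and an even polynomial $\psi$ such that $\psi(0)=0$, $\psi(t)-t^2$ is a square, and $\Psi(s)=\mathbb E_{t\sim\mathcal N(0,s)}\psi(t)$ satisfies $\Psi(s)\ge\Psi(1)$ on $[1-a,1+a]$.*

Relaxing the problem $\min_b\sum_i\psi(\langle x_i,b\rangle)$ gives a quadratic form that is small on inliers and not small on outliers.

**Lemma 8.** *There are absolute constants $c_0\in(0,1/2)$ and $C_3$, and a polynomial-time procedure, with the following property. Let $\beta\in(0,1/2)$ and $\Delta=(D/\beta)^{C_3}$. Given $\ell\ge\Delta$ samples from (10) with $\alpha\le c_0$, the procedure returns $Z\succeq0$ such that, with probability at least $1-\beta$,*

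$$\operatorname{tr}(Z\Sigma)\ge\tfrac12,\qquad \alpha\,\mathbb E_P\min\{1,x^\top Zx\}\le\Delta/\sqrt\ell .$$

We use $Z$ for rejection sampling, which thins the outliers and keeps them Gaussian.

> **Algorithm 2.** Let $T=\lceil\log_2n\rceil$, $\beta=(\log n)^{-2}$ and $B_0=0$. Split the data into $T+1$ batches of size $\ell_0=\lfloor n/(T+1)\rfloor$. For $j=0,\dots,T$:
>
> 1. Keep each point $x$ of batch $j$ independently with probability $\exp(-x^\top B_jx/2)$.
> 2. Run Algorithm 1 on the kept points, with $\Lambda=1$ and $\eta=c_0/400$, to get $\hat{\mathcal S}_j$.
> 3. Run the procedure of Lemma 8 on them to get $Z_j$, taking $Z_j=0$ if it gives no valid output within its time bound. Set $B_{j+1}=B_j+6Z_j$.
>
> Return $\hat{\mathcal S}=\hat{\mathcal S}_0+\dots+\hat{\mathcal S}_T$.

**Theorem 9.** *There is an absolute constant $C$ such that Algorithm 2 runs in time $(nD)^C$ and has the following guarantee. In model (10), suppose $n\ge3$ and*

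$$\alpha n\ge\sqrt n\,(D\log n)^C.\tag{11}$$

*Then, with probability at least $0.9$, we have $\hat{\mathcal S}\subseteq\mathcal S$ and $P(\hat{\mathcal S})\ge0.9$. In particular, $\hat{\mathcal S}=\mathcal S$ if every proper subspace of $\mathcal S$ has $P$-measure less than $0.9$.*

Since $N\approx\alpha n$, condition (11) allows $N^2/\mathrm{poly}(D,\log N)$ outliers.

### 5.2 A lower bound for log-concave outliers

A statistical query (SQ) algorithm accesses a distribution through expectations of functions with values in $[-1,1]$, each returned up to an additive tolerance.

**Theorem 10.** *For every even $m$ there is $\alpha>0$ such that the following holds for large $D$. Consider mixtures $\alpha P+(1-\alpha)\nu$ in which $P$ is the standard Gaussian on a hyperplane and $\nu$ has a log-concave density on $\mathbb R^D$. Any SQ algorithm that recovers the hyperplane with probability $2/3$ needs either a query of tolerance $O_m(D^{-m/16})$ or $2^{D^{\Omega(1)}}$ queries.*

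Thus no SQ algorithm has complexity $f(\alpha)D^{O(1)}$ for log-concave outliers. The proof is a short adaptation of a construction of Diakonikolas et al. (2023). The bound does not apply to all algorithms, and restricted models can mislead in RSR (Jia & Vijayaraghavan, 2026).

## 6 Conclusions

A subspace of any unknown codimension can be recovered exactly without quantitative assumptions on how its inliers are spread. Log-concave outliers allow every constant inlier fraction, and Gaussian outliers allow nearly quadratically many outliers. These results concern noiseless inliers and polynomial-time solvability. The degree in Lemma 2 comes from a compactness argument, so our exponents are not explicit and we do not claim practical algorithms. Noisy inliers and general mixtures of log-concave outliers are not covered.

## A Appendix

Put $\kappa=(2C_0)^4$. We use three classical facts (see Schmüdgen, 2017).

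- **(F1)** (Nussbaum.) A functional on polynomials in $y_1,\dots,y_l$ that is nonnegative on squares, and is at most $(Cj)^{2j}$ on each $y_i^{2j}$ for $j\ge1$, is integration against a unique measure. This measure has a finite exponential moment.
- **(F2)** If $\lambda$ is a measure on $[0,\infty)$ with $\int e^{\epsilon\sqrt s}d\lambda<\infty$ for some $\epsilon>0$, then polynomials are dense in $L^2(\lambda)$.
- **(F3)** (Markov–Lukács.) A polynomial of degree at most $2l+1$ that is nonnegative on $[u,v]$ equals $(s-u)f_1+(v-s)f_2$, where $f_1,f_2$ are sums of squares of degree at most $2l$.

### A.1 Proof of Lemma 2

Suppose the lemma fails. Then for each even $k$ there is a pair $(\mu,L)$, in some dimension, with $\mathbb E_\mu L[P_x^2]>\varepsilon$ for all $p\in\mathcal P_k$. The set $\mathcal P_k$ is compact, and this condition involves finitely many moments of $\mu$. After doubling $A$, we may therefore assume that $\mu$ has a compactly supported density: convolve it with a narrow Gaussian and restrict it to a large ball.

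Extend $L$ to polynomials of degree at most $2k$ by sending forms of odd degree to zero and padding forms of even degree with powers of $\|b\|^2$. Then $L[1]=1$, $L[\|b\|^2f]=L[f]$ and $L[P_x^2]=L[p(\langle x,b\rangle)^2]$. Splitting a polynomial into its even and odd parts shows that $L$ remains nonnegative on squares.

**Step 1: localization.** Eldan (2013, Sections 2–3) constructs a martingale of log-concave measures $(\mu_t)_{t\ge0}$ with $\mu_0=\mu$. Writing $\bar x_t$ and $V_t$ for the mean and covariance of $\mu_t$, and $B_t$ for a Brownian motion, it satisfies

$$d\mu_t(x)=\langle V_t^{-1/2}(x-\bar x_t),dB_t\rangle\,\mu_t(x),\qquad\mathbb EV_t=e^{-t}V_0 .$$

Given $\mu_t$, draw $x\sim\mu_t$, so that the unconditional law of $x$ is $\mu$. Consider the random polynomials $\xi=\langle x,b\rangle$ and $U_t=Q_{\mu_t}(b)$, and let $\mathsf E_k=L\circ\mathbb E$. For each fixed $j$ and univariate polynomial $h$, the following statements hold for all large $k$. Here $C$ depends only on $A$.

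**(a)** $0\le\mathsf E_kU_t^j\le\mathsf E_k\xi^{2j}\le(Cj)^{2j}$.

Apply Hurwitz's inequality $\xi_1^2\cdots\xi_j^2\preceq j^{-1}\sum_l\xi_l^{2j}$ to conditionally independent copies of $\xi$, and then use Theorem 1.

**(b)** $\mathsf E_k[h(U_t)(\xi^2-U_t)]=0$ and $\mathsf E_k[h(U_t)^2(\kappa U_t^2-\xi^4)]\ge0$.

Condition on $\mu_t$ and use Theorem 1.

**(c)** $\mathsf E_k(\xi^2-U_t)^2\le Ce^{-t/2}$.

For a conditionally independent copy $\xi'$, the left side equals $\frac12\mathsf E_k(\xi^2-\xi'^2)^2$. By Cauchy–Schwarz this is at most

$$\tfrac12\big(\mathsf E_k(\xi-\xi')^2\big)^{1/2}\big(\mathsf E_k(\xi-\xi')^2(\xi+\xi')^4\big)^{1/2}.$$

The first expectation is $2L[b^\top\mathbb EV_tb]\le2Ae^{-t}$. The second is at most $64\,\mathsf E_k\xi^6$, because nonnegative binary forms are sums of squares.

**(d)** If $\phi''=h^2$ and $\phi(1/A)=\phi'(1/A)=0$, then

$$\mathsf E_k\phi(U_t)\le A\int_{1/A}^Ah(s)^2ds+\frac\kappa2\int_0^t\mathsf E_k[U_r^2h(U_r)^2]\,dr .$$

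To see this, let $y=V_r^{-1/2}(x-\bar x_r)$ and $z=\mathbb E_{\mu_r}[\xi^2y]$, so that $dU_r=\langle z,dB_r\rangle$. The coordinates of $y$ are orthonormal under $\mu_r$. Hence

$$\mathbb E_{\mu_r}\xi^4-\|z\|^2=\mathbb E_{\mu_r}(\xi^2-\langle z,y\rangle)^2,$$

and so $\|z\|^2\preceq\kappa U_r^2$. Itô's formula gives the polynomial identity

$$\mathbb E\phi(U_t)=\phi(U_0)+\frac12\int_0^t\mathbb E[h(U_r)^2\|z\|^2]\,dr,$$

where compact support justifies taking expectations. Finally, $A^{-1}\|b\|^2\preceq U_0\preceq A\|b\|^2$ and $\phi\le\phi(A)$ on $[1/A,A]$. By (F3), $L[\phi(U_0)]\le\phi(A)\le A\int_{1/A}^Ah^2$.

**Step 2: passing to the limit.** Introduce a variable $\sigma$. Define $\mathsf E_k$ on polynomials in $(\xi,\sigma)$ by substituting $\sigma^2=U_t$ and discarding odd powers of $\sigma$. This functional is nonnegative on squares of polynomials of degree at most $k$, because $U_t$ is a sum of squares.

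By (a) and Cauchy–Schwarz, each moment is bounded uniformly in $k$ and $t$. Pass to a subsequence along which all these moments, and all integrals $\int_0^t\mathsf E_kU_r^j\,dr$, converge for every positive integer $t$.

By (F1), for each such $t$ the limits are the moments of real random variables $(\xi,U)$ with $U=\sigma^2\ge0$, and of a measure $\lambda$ of mass $t$ on $[0,\infty)$. The law of $\xi$ does not depend on $t$. The measure $\lambda$ and the laws of $U$ and $\xi^2$ satisfy the hypothesis of (F2), even after weighting by nonnegative polynomials in the variables. Thus (b) extends to all bounded measurable $h$. Together with (c), this gives

$$\mathbb E[\xi^2\mid U]=U,\qquad\mathbb E[\xi^4\mid U]\le\kappa U^2,\qquad\mathbb E(\xi^2-U)^2\le Ce^{-t/2}.\tag{12}$$

In (d) we have $\phi\ge0$ and $\phi(0)=\int_0^{1/A}s\,h(s)^2ds$. Therefore

$$\Pr(U=0)\int_0^{1/A}s\,h^2\,ds\le A\int_{1/A}^Ah^2\,ds+\frac\kappa2\int s^2h^2\,d\lambda .$$

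This also extends to bounded measurable $h$, by (F2) applied to the sum of $s^2\lambda$ and Lebesgue measure on $[0,A]$. Taking $h(s)=s^{-1}\mathbf 1_{[\zeta,1/A]}(s)$ gives $\Pr(U=0)\log(1/(A\zeta))\le\kappa t/2$ for all small $\zeta>0$. Hence $U>0$ almost surely.

**Step 3: there is no atom at zero.** By (12) and conditional Cauchy–Schwarz, $\Pr(\xi\ne0\mid U)\ge1/\kappa$. Given $\zeta>0$, choose $t$ so large that $\Pr(|\xi^2-U|>\zeta)\le\zeta$. Then $\Pr(U\le\zeta)\ge\Pr(\xi=0)-\zeta$, and so

$$\Pr(0<\xi^2\le2\zeta)\ge\frac{\Pr(\xi=0)-\zeta}{\kappa}-\zeta .$$

This inequality does not involve $t$. Letting $\zeta\to0$ gives $\Pr(\xi=0)=0$.

Apply (F2) to the law of $\xi^2$ plus a unit mass at $0$, and approximate the indicator of $\{0\}$. After rescaling we obtain an even polynomial $p$ with $p(0)=1$ and $\mathbb Ep(\xi)^2<\varepsilon$. For large $k$ in the subsequence, $p\in\mathcal P_k$ and $\mathsf E_kp(\xi)^2<\varepsilon$. This is a contradiction. ∎

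### A.2 Proof of Lemma 3

Set $A=2\Lambda^2$ and $C_1=\Lambda^2\kappa A^2+1$, and choose $\gamma$ with $\Lambda^2C_0\sqrt{A\gamma}=1/16$. Take $k$ from Lemma 2 with $\varepsilon=\delta/(2\Lambda^2)$. Implied constants below depend only on $\delta,\eta,\Lambda$, and not on $C_2$.

Regularity is invariant under invertible linear maps of the data: apply the inverse transpose to $b$ and rescale the functionals. So we may assume $\Sigma_\mu=I$.

**Uniform convergence.** Let $\mathcal K$ be the class of intersections of at most $J+1$ slabs. By Sauer's lemma for halfspaces, it induces at most $(M+1)^{2(J+1)(D+1)}$ subsets of the outliers. A monomial $f$ of degree at most $2k$ has $\mathbb E_\nu f^2=O(1)$, by Hölder's inequality and Theorem 1. Symmetrization and Massart's finite class lemma give

$$\mathbb E\sup_{K\in\mathcal K}\Big|\frac1M\sum_{i\text{ outlier}}(f\mathbf 1_K)(x_i)-\mathbb E_\nu f\mathbf 1_K\Big|=O\Big(\sqrt{\frac{JD\log M}{M}}\Big).$$

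There are at most $(D+1)^{2k}$ such monomials, including $f=1$. For large $C_2$, Markov's inequality shows that all these suprema are at most $M^{-1/4}$ with probability at least $1-D^{-10}$. We work on this event.

**Conditioning.** Let $K$ be as in the lemma, let $G$ be its set of outliers, and let $\mu_K,\nu_K$ be the conditional laws. Then $\nu(K)\ge\rho/4$ and $\mu(K)\ge\rho/(4\Lambda)$. Also, $\mu_K$ is log-concave and $\Lambda^{-2}\mu_K\le\nu_K\le\Lambda^2\mu_K$.

For a unit vector $v$, the small-ball bound in Theorem 1 shows that $|\langle x,v\rangle|>\mu(K)/(2C_0)$ on at least half of $\mu_K$. Hence $\Sigma_{\mu_K}\succeq D^{-O(1)}I$.

The moments of degree at most $2k$ of the uniform measure on $G$ differ from those of $\nu_K$ by at most $D^{O(1)}M^{-1/4}$. So do the probabilities of slabs. For large $C_2$, it follows that $q$ is within a factor $2$ of $Q_{\nu_K}$, and therefore within a factor $A$ of $Q_{\mu_K}$.

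Change coordinates so that $q(b)=\|b\|^2$. The map applied to the data has norm $D^{O(1)}$, so the errors remain $D^{O(1)}M^{-1/4}$. Increasing $C_2$ makes them smaller than any prescribed inverse power of $D$.

**The three properties.** For unit $b$, the average of $\langle x_i,b\rangle^4$ over $G$ is at most $\Lambda^2\kappa A^2+1$, which is (R1). The fraction in (R2) is at most $\Lambda^2C_0\sqrt{A\gamma}+1/16=1/8$.

For (R3), take a solution of (2) in the new coordinates, and choose $p$ by Lemma 2 for $(\mu_K,L)$. The square of each degree-$k$ monomial is $\preceq\|b\|^{2k}$, so $|L|\le1$ on monomials. Thus $x\mapsto L[P_x^2]$ is a nonnegative polynomial of degree at most $2k$ with coefficients of size $D^{O(1)}$, uniformly in $L$. By (5),

$$\frac1{|G|}\sum_{i\in G}W_i[q^k]\le\frac1{|G|}\sum_{i\in G}L[P_{x_i}^2]\le\Lambda^2\,\mathbb E_{\mu_K}L[P_x^2]+\frac\delta2\le\delta .\qquad∎$$

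### A.3 Proof of Lemma 4

The average of $R$ over all tuples in $G^k$ is $q^k$. Since $q$ is positive definite, $L[q^k]>0$. By (R3), the average over these tuples of

$$\sum_{i\in G}W_i[R]-\delta|G|\,L[R]$$

is nonpositive. Tuples with $L[R]=0$ contribute zero, because $0\le W_i[R]\le L[R]$. So some tuple with $L[R]>0$ has $\sum_{i\in G}w_i\le\delta|G|$.

Evaluating (3) at the square $R$ and using (4), we get

$$(1-\delta)|G|+\sum_{i\in Y\setminus G}(1-w_i)\le\sum_{i\in Y}(1-w_i)\le m(Y)\le|G| .$$

This proves the remaining claims. ∎

### A.4 Proof of Lemma 5

Consider the condition

$$\sum_{i\in G}(1-u_i)+\sum_{i\in Y\setminus G}u_i\le2\delta|G|,\tag{13}$$

which holds initially by (8). Suppose it holds at the start of an iteration. Cauchy–Schwarz, (R1) and (6) give, for all $v$,

$$v^\top Hv\ge\sum_{i\in G}u_i\langle x_i,v\rangle^2\ge\big(1-\sqrt{2C_1\delta}\big)|G|\,q(v)\ge\tfrac12|G|\,q(v).$$

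In particular $H$ is nonsingular. For nonzero $b_*\in\mathcal S_\perp$ the inlier terms vanish, so

$$b_*^\top Fb_*=\sum_{i\in G}w_i\langle x_i,b_*\rangle^2\le\sqrt{C_1\delta}\,|G|\,q(b_*).$$

The recorded vector therefore satisfies $b^\top Fb\le2\sqrt{C_1\delta}\;b^\top Hb$.

If $b^\top Hb>2|G|q(b)$, then

$$\sum_{i\in Y\setminus G}u_i\langle x_i,b\rangle^2>|G|\,q(b)\ge\sum_{i\in G}u_i\langle x_i,b\rangle^2 .$$

The update then removes more weight from inliers than from outliers, so (13) is preserved. Each update sets at least one positive weight to zero, and (13) excludes $u=0$. Hence within $|Y|$ iterations we record a vector $b$ for which (13) holds and $b^\top Hb\le2|G|q(b)$. For this vector,

$$b^\top Fb\le4\sqrt{C_1\delta}\,|G|\,q(b).$$

Writing $1=(1-w_i)+w_i$, we see that the number of inliers of $Y$ outside the slab is at most

$$\delta|G|+\frac{b^\top Fb}{\gamma q(b)}\le\frac{\eta|G|}{12}.$$

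The bound on the outliers is (R2). ∎

### A.5 Proof of Theorem 6

Let $m_0=m(\{1,\dots,n\})\le M$. By (9) and $\theta\ge\rho m_0$, there are at most $J$ cuts. Each round examines $n^{O(k)}$ candidates, which gives the running time. Every set $Y$ reached in step 2 consists of the data points in an intersection of at most $J$ slabs.

**Peeling.** If $Y$ contains at most $s$ outliers, then after $s+1$ peels all remaining points lie in $\mathcal S$. Indeed, one of the deleted sets contains no outlier, and its span contains every point present when it was deleted.

Almost surely, every proper subspace contains at most $D-1$ outliers. The last $D$ peels therefore ensure $\hat{\mathcal S}\subseteq\mathcal S$. This proves the first claim.

**An acceptable cut exists.** If $M\le M_0$, then step 2 is skipped and $M(Y)\le\theta$. Otherwise, work on the event of Lemma 3, which depends only on the outliers. The set of all outliers is regular, so $m_0\ge M/2$ and $\theta\ge\rho M/2$. Hence any set $Y$ reached in step 2 with $M(Y)\ge\theta$ has a regular set $G$ of outliers.

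By (4), this applies whenever $m(Y)>\theta$. Lemmas 4 and 5 then provide a slab, and its intersection with $Y$ is one of the candidates $Y'$. Since $|G|\le2m(Y)$, we have

$$m(Y')\le M(Y')\le|G|/8\le m(Y)/4 .$$

Using also $\delta\le\eta/12$, we get

$$\begin{aligned}|Y'|-m(Y')&\ge|Y'|-M(Y')\ \ge\ |Y|-|G|-\frac{\eta|G|}{12}\\&\ge|Y|-m(Y)-\Big(\delta+\frac\eta{12}\Big)|G|\ \ge\ |Y|-m(Y)-\frac\eta3m(Y).\end{aligned}$$

So some candidate satisfies (9).

**Few inliers are lost.** Let $Y$ be the set at the end of step 2, whichever acceptable cuts were chosen. Either $M(Y)\le\theta$, or Lemma 4 gives $M(Y)\le2m(Y)\le2\theta$. Summing (9) over the rounds,

$$|Y|-m(Y)\ge n-m_0-\frac\eta3\cdot\frac43m_0\ge N-\frac{\eta M}2 .$$

Thus $Y$ contains at least $N-\eta M/2-2\theta$ inliers.

After $\lfloor2\theta\rfloor+1$ peels the remaining points lie in $\mathcal S$, so the algorithm goes on to the last $D$ peels. Peeling removes at most $D(2\theta+1+D)$ points in total. Since $\theta\ge D^2\ge D+1$, the number of inliers outside $\hat{\mathcal S}$ is at most

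$$\frac{\eta M}2+4D\theta\le\frac{\eta M}2+4D\rho M+4DM_0\le\eta M+4D^{C_2+1}.$$

This proves the second claim. The two claims together give exact recovery under the spanning condition. ∎

### A.6 Proof of Lemma 7

Let $t\sim\mathcal N(0,1)$, $H_2=t^2-1$ and $H_4=t^4-6t^2+3$. Gaussian integration by parts gives

$$\Psi'(1)=\tfrac12\mathbb E[\psi H_2],\qquad\Psi''(1)=\tfrac14\mathbb E[\psi H_4].$$

On $[-\frac12,\frac12]$ we have $H_2<0<H_4$. By (F2), approximate the indicator of this interval by an even polynomial $h$ in $L^2\big((1+t^6)e^{-t^2/2}dt\big)$, closely enough that

$$\mathbb E[t^2h^2H_2]<0<\mathbb E[t^2h^2H_4].$$

Set $\psi=t^2+\lambda t^2h^2$ with $\lambda=-2/\mathbb E[t^2h^2H_2]>0$. Since $\mathbb E[t^2H_2]=2$ and $\mathbb E[t^2H_4]=0$, we get $\Psi'(1)=0$ and $\Psi''(1)>0$. So $1$ is a local minimizer of $\Psi$. ∎

### A.7 Proof of Lemma 8

Diakonikolas et al. (2016) give a polynomial-time estimator with the following guarantee. From $\mathrm{poly}(D/\epsilon,\log(1/\beta))$ samples of $\mathcal N(0,\Sigma)$, of which a small fraction $\epsilon$ is corrupted, it returns $\hat\Sigma$ with

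$$\|\Sigma^{-1/2}\hat\Sigma\Sigma^{-1/2}-I\|_F=O(\epsilon\log(1/\epsilon))$$

with probability at least $1-\beta/4$. For large $C_3$, our sample has at most $2c_0\ell$ inliers with probability at least $1-\beta/4$. Choosing $c_0$ small, we may therefore assume

$$(1-a/3)\Sigma\preceq\hat\Sigma\preceq(1+a/3)\Sigma .$$

**The procedure.** Fix an odd $r$ with $\deg\psi\le2r$. Consider functionals $L$ on polynomials of degree at most $2r$ that satisfy $L[1]=1$, are nonnegative on squares, and obey

$$(1-a/3)L[f^2]\le L[f^2\,b^\top\hat\Sigma b]\le(1+a/3)L[f^2]\qquad(\deg f\le r-1).\tag{14}$$

Minimize $\sum_iL[\psi(\langle x_i,b\rangle)]$ over them, and return $Z=L[bb^\top]$. This is a semidefinite program of polynomial size.

**Feasible functionals.** For the analysis, use coordinates in which $\Sigma=I$. Then (14) implies

$$(1-a)L[f^2]\le L[f^2\|b\|^2]\le(1+a)L[f^2].$$

Taking $f=1$ gives $\operatorname{tr}Z\ge1/2$. Induction gives $L[\|b\|^{2j}]\le2^j$ for $j\le r$, so $|L|\le2^r$ on monomials. Lemma 7 and (F3) give $L[\Psi(\|b\|^2)]\ge\Psi(1)$.

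**Comparison with a normal vector.** Condition on the labels, and let $M'\le\ell$ be the number of outliers. Apply Chebyshev's inequality to the sum over the outliers of each monomial of degree at most $2r$. With probability at least $1-\beta/4$, every feasible $L$ satisfies

$$\Big|\sum_{i\text{ outlier}}L[\psi(\langle x_i,b\rangle)]-M'L[\Psi(\|b\|^2)]\Big|\le E:=(D/\beta)^{O(1)}\sqrt\ell .$$

Evaluation at a unit vector of $\mathcal S_\perp$ is feasible, and its objective value is at most $M'\Psi(1)+E$. At the minimizer the outliers contribute at least $M'\Psi(1)-E$. Since $\psi(t)-t^2$ is a square,

$$\sum_{i\text{ inlier}}x_i^\top Zx_i\le\sum_{i\text{ inlier}}L[\psi(\langle x_i,b\rangle)]\le2E .$$

**Passing to $P$.** The function $\mathbf 1\{\text{inlier}\}\min\{1,x^\top Zx\}$ is the average over $\tau\in[0,1]$ of the indicators $\mathbf 1\{\text{inlier},\ x^\top Zx>\tau\}$. As $Z$ and $\tau$ vary, these form a class of VC dimension at most $D^2+1$. With probability at least $1-\beta/4$, their empirical and true means differ by at most $(D/\beta)^{O(1)}/\sqrt\ell$, uniformly. The lemma follows for large $C_3$. ∎

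### A.8 Proof of Theorem 9

Let $\pi_j(x)=\exp(-x^\top B_jx/2)$, and define

$$a_j=\alpha\,\mathbb E_P\pi_j,\qquad o_j=(1-\alpha)\,\mathbb E_{\mathcal N(0,\Sigma)}\pi_j,\qquad\alpha_j=\frac{a_j}{a_j+o_j}.$$

Given the earlier rounds and the number of kept points, the points kept in round $j$ are i.i.d. from $\alpha_jP_j+(1-\alpha_j)\mathcal N(0,\Sigma_j)$. Here $P_j\propto\pi_jP$ and $\Sigma_j=(\Sigma^{-1}+B_j)^{-1}$. By Theorem 6, almost surely $\hat{\mathcal S}_j\subseteq\mathcal S$ for every $j$. It remains to find one $j$ with $P(\hat{\mathcal S}_j)\ge0.9$.

Take $C$ large. As long as $a_j\ge0.95\alpha$, condition (11) makes $\ell_0a_j$ larger than any prescribed power of $D\log n$. By Chernoff's bound, except with probability $\beta$, the number of kept inliers and the number $\ell$ of all kept points are within a factor $2$ of $\ell_0a_j$ and $\ell_0(a_j+o_j)$, respectively.

**Thinning.** Suppose $a_j\ge0.95\alpha$ and $\alpha_j\le c_0$. On the event of Lemma 8,

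$$o_{j+1}=o_j\det(I+6\Sigma_jZ_j)^{-1/2}\le o_j\big(1+6\operatorname{tr}(\Sigma_jZ_j)\big)^{-1/2}\le o_j/2 .$$

Using $a_j+o_j\le1$ and then (11), we also have

$$a_j-a_{j+1}=a_j\,\mathbb E_{P_j}\big[1-e^{-3x^\top Z_jx}\big]\le\frac{3(a_j+o_j)\Delta}{\sqrt\ell}\le\frac{5\Delta}{\sqrt{\ell_0}}\le\frac{\alpha}{20T}.$$

If this continued for $T$ rounds, we would have $o_T\le1/n\le0.95\alpha\le a_T$, and hence $\alpha_T\ge1/2$. So there is a first $j\le T$ with $\alpha_j>c_0$, and it satisfies $a_j\ge0.95\alpha$.

**Recovery.** In that round, let $N'$ and $M'$ be the numbers of kept inliers and outliers. Then $M'\le4N'/c_0$. By Theorem 6, $\hat{\mathcal S}_j$ misses at most $0.01N'+D^{O(1)}\le0.02N'$ kept inliers.

Linear subspaces form a class of VC dimension at most $D$. Hence $P_j(\hat{\mathcal S}_j)\ge0.95$, except with probability $\beta$. Since $\pi_j\le1$,

$$P(\hat{\mathcal S}_j)\ge\frac{a_j}{\alpha}P_j(\hat{\mathcal S}_j)\ge0.95^2>0.9 .$$

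The total failure probability is $O(T\beta)+D^{-10}$. This is at most $0.1$, because (11) with large $C$ forces $n$ to be large. Finally, $\eta$ and $r$ are absolute constants, so the running time is a fixed polynomial. ∎

### A.9 Proof of Theorem 10

Let $\varphi$ be the standard normal density. Choose a smooth function $g$ supported in $[-1,1]$ with $\int g=1$ and $\int t^jg(t)\,dt=0$ for $1\le j\le m$. A bump function times a suitable polynomial works, because the moment matrix of the bump is positive definite.

For small $\alpha>0$, the function $f=(\varphi-\alpha g)/(1-\alpha)$ is a positive density with $(\log f)''\le-1/2$. The law $\omega=\alpha\delta_0+(1-\alpha)f$ has the same first $m$ moments as $\mathcal N(0,1)$.

For a unit vector $v$, consider the product of $\omega$ along $v$ with the standard Gaussian on $v^\perp$. It equals $\alpha P+(1-\alpha)\nu$, where $P$ is the standard Gaussian on $v^\perp$ and $\nu$ is log-concave.

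We apply Theorem 1.5 of Diakonikolas et al. (2023), with their parameters $\lambda=1/2$ and $c=1/16$. For any univariate law matching $m$ Gaussian moments and uniformly random $v$, it states that distinguishing this product from $\mathcal N(0,I)$ with probability $2/3$ requires a query of tolerance $O_m(D^{-m/16})$ or $2^{D^{\Omega(1)}}$ queries.

A recovery algorithm gives such a test with one more query, of tolerance $\alpha/3$, for the mass of the returned hyperplane. This mass is $\alpha$ when recovery succeeds and $0$ under $\mathcal N(0,I)$. ∎
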